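# The Optimal GMRES Iteration Count of the Fast Shift-Splitting Preconditioner for a Periodic Oseen Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained, as the viscosity $\nu$ tends to zero, by tuning the shift in the fast shift-splitting preconditioner of Dou, Yin and Liao. The model is a fine Fourier discretization of the Oseen problem on a periodic box in dimension $d=2$ or $3$, with a unit wind along one edge. For almost every box, full GMRES with the best fixed shift needs $(C+o(1))(\nu^{-1}\log(1/\varepsilon))^{d/(d+1)}$ steps in exact arithmetic to reach a fixed relative residual $\varepsilon$ for all body forces. The constant $C$ is explicit. Up to a logarithm, the same power of $\nu$ is an upper bound for conforming Galerkin discretizations of no-slip Oseen problems in orthonormal bases, and it is attained in a three-dimensional channel.

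**AMS subject classifications:** 65F08, 65F10, 65N22

**Key words:** Saddle point problems, fast shift-splitting, GMRES, lower bound, Oseen equations.

## 1. Introduction

We study the block linear system

$$\mathscr A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\tag{1.1}$$

in which the real matrix $A=H+S$ has a positive definite symmetric part $H$ and a skew-symmetric part $S$, and $B$ may be rank deficient. Such systems result from discretizing the Oseen equations; see [5].

Shift-splitting goes back to Bai, Yin and Su [3], and variants for (1.1) were developed in [6, 18]. Dou, Yin and Liao [7] introduced the fast shift-splitting (FSS)

$$\mathscr A=\mathscr M_\alpha-\mathscr N_\alpha=\begin{pmatrix}\alpha I+H&B^T\\-B&\alpha I\end{pmatrix}-\begin{pmatrix}\alpha I-S&0\\0&\alpha I\end{pmatrix},\qquad\alpha>0.\tag{1.2}$$

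They gave conditions for convergence and semi-convergence, and chose $\alpha$ by experiment. In their cavity tests, GMRES preconditioned by $\mathscr M_\alpha$ takes 4 to 9 steps at viscosity $\nu=1$ and 22 to 28 steps at $\nu=0.01$. The stationary iteration fails at $\nu=0.001$. This leaves open what the best shift can achieve when $\nu$ is small.

For $\alpha=0$ one obtains the symmetric part preconditioner of Golub and Wathen [9]. Let $R$ denote the Reynolds number. Chebyshev estimates such as Widlund's [17] give $O(R)$ steps for a fixed tolerance. Superlinear estimates were proved by Moret [13] and by Axelsson and Karátson [1], and were recently studied for convection-diffusion problems by Francesconi et al. [8]. The bound used in [8] is $\prod_{j\le k}(1+\rho_j^{-2})^{-1/2}$, where the $\rho_j$ are the singular values of the preconditioned skew part. For $\rho_j\asymp Rj^{-1/d}$ it gives order $R$ steps if $d=2$ and order $R^{6/5}$ if $d=3$. Spillane and Szyld [15] deflate the largest $\rho_j$ explicitly.

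The closest sharp results concern the conjugate gradient method. Velikanov and Yarotsky [16], completing work of Nemirovskiy and Polyak and of Hanke, found optimal exponents for abstract power-law spectra by constructing special operators. Beckermann and Kuijlaars [4] used the constrained equilibrium measures of Rakhmanov [14] to describe the error at step $k$ up to a factor $e^{o(k)}$. That factor is too large to decide when a fixed tolerance is reached.

Here we find the iteration count of the optimally shifted FSS preconditioner, including its leading constant, for the model of Section 2. This model has the wind $e_1$ on a periodic box $\Omega$, a Diophantine condition on the side lengths, and a Fourier cutoff $q\ge\nu^{-2}$. Let $k_\varepsilon$ be the number of GMRES steps needed for relative residual $\varepsilon$, maximized over $f$ and then minimized over $\alpha$. We prove that, for fixed $\varepsilon\in(0,1)$ and $\nu\to0$,

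$$k_\varepsilon\sim\Big(\frac{9|\Omega|}{32\pi}\Big)^{1/3}\Big(\frac{\log(1/\varepsilon)}{\nu}\Big)^{2/3}\quad(d=2),\qquad k_\varepsilon\sim\Big(\frac{|\Omega|}{54\pi}\Big)^{1/4}\Big(\frac{\log(1/\varepsilon)}{\nu}\Big)^{3/4}\quad(d=3).\tag{1.3}$$

These counts are attained as $\alpha\to0$, so no shift improves even the constant. The main work is the lower bound. It must be uniform in $\alpha$, although a positive shift spreads the spectrum over a two-dimensional region.

Section 2 describes the model. Section 3 proves an upper bound for general Oseen problems, and Section 4 proves (1.3). Section 5 gives examples on the stationary iteration, no-slip walls and the Diophantine condition. Section 6 concludes.

## 2. The FSS Preconditioner and the Model Problem

Put $\mathscr G_\alpha=I-\mathscr A\mathscr M_\alpha^{-1}=\mathscr N_\alpha\mathscr M_\alpha^{-1}$. Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with $p(1)=1$. In exact arithmetic and with zero initial guess, the worst relative residual of right-preconditioned full GMRES is

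$$r_k(\alpha)=\max_{\|f\|=1}\ \min_{p\in\Pi_k}\|p(\mathscr G_\alpha)(f,0)\|,$$

where the norms are Euclidean. We define $k_\varepsilon$ as the least $k$ with $\inf_{\alpha>0}r_k(\alpha)\le\varepsilon$.

**Lemma 2.1.** *Let the columns of $Z$ be an orthonormal basis of $\ker B$, and put $G=-SZ(Z^THZ)^{-1}Z^T$. Then $\limsup_{\alpha\to0}r_k(\alpha)\le\|p(G)\|$ for every $p\in\Pi_k$.*

*Proof.* The space of pairs $(x,y)$ with $y\in\operatorname{range}B$ is invariant under $\mathscr M_\alpha$ and $\mathscr N_\alpha$. On it $\mathscr M_0$ is invertible, since $Hx+B^Ty=0$ and $Bx=0$ imply $x=0$ and then $y=0$. Hence the restriction of $\mathscr G_\alpha$ is continuous at $\alpha=0$. The first component of $\mathscr M_0^{-1}(f,0)$ is $Z(Z^THZ)^{-1}Z^Tf$, so $\mathscr G_0(f,0)=(Gf,0)$. □

**The model problem.** Let $d\in\{2,3\}$, $a_1=1$ and $a_2,\dots,a_d>0$. On $\Omega=\prod_j(0,2\pi/\sqrt{a_j})$, with periodic boundary conditions, consider

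$$-\nu\Delta\mathbf u+\partial_1\mathbf u+\nabla\mathsf p=\mathbf f,\qquad\nabla\cdot\mathbf u=0.$$

We use the Galerkin method with the modes $\exp(i\sum_j\sqrt{a_j}\,n_jx_j)$, where $n\in\mathbb Z^d$ and $0<\|n\|_\infty\le q$. The matrices are written in real $L^2$-orthonormal bases. The constant pressure may be included or omitted, so that (1.1) is singular or nonsingular.

We assume that $q\ge\nu^{-2}$ and that, for some $C_0$,

$$|l_1a_1+\dots+l_da_d|\ge(2\|l\|_\infty)^{-C_0}\qquad\text{for all }l\in\mathbb Z^d\setminus\{0\}.\tag{2.1}$$

Condition (2.1) holds for almost all $(a_2,\dots,a_d)$ by the Borel–Cantelli lemma. It holds for $a_2=\sqrt2$, $a_3=\sqrt3$ because a nonzero algebraic integer has norm of modulus at least one.

On a divergence-free mode $n$, the matrix $\mathscr G_\alpha$ acts as multiplication by

$$z(n)=\frac{\alpha-in_1}{\alpha+\nu h(n)},\qquad h(n)=\sum_ja_jn_j^2 .\tag{2.2}$$

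The next lemma is the known max-min property of normal matrices [10].

**Lemma 2.2.** *For the model problem, $r_k(\alpha)\ge\min_{p\in\Pi_k}\max_{0<\|n\|_\infty\le q}|p(z(n))|$.*

*Proof.* For a real divergence-free $f$ of norm one, the squared residual is $\sum_nw_n|p(z(n))|^2$, where $w_n$ is the energy of $f$ in mode $n$. Every probability vector with $w_{-n}=w_n$ occurs, and $|p(z(-n))|=|p(z(n))|$. The sum is convex in $p$ and linear in $w$, so the minimax theorem applies. □

## 3. Convergence Analysis for the General Case

In this section we assume only that, with the eigenvalues of $H$ in increasing order,

$$\|Sx\|^2\le W^2\nu^{-1}x^THx,\qquad\lambda_j(H)\ge\nu\ell^{-2}j^{2/d},\tag{3.1}$$

and we put $R=W\ell/\nu$.

These assumptions hold for every conforming Galerkin discretization, in $L^2$-orthonormal bases, of a no-slip Oseen problem with a bounded divergence-free wind $\mathbf w$ on a bounded domain $\Omega$. The first holds with $W=\|\mathbf w\|_\infty$. The second holds with $\ell=C_d|\Omega|^{1/d}$, since the $j$th Dirichlet eigenvalue is at least $c_d(j/|\Omega|)^{2/d}$ [12].

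The following proof uses the standard treatment of outlying eigenvalues [2].

**Theorem 3.1.** *Under (3.1), for every integer $m$ with $1\le m\le R^d$,*

$$\limsup_{\alpha\to0}r_{3m}(\alpha)\le2R\exp(-m^{1+1/d}/R).$$

*Hence $k_\varepsilon=O\big((R\log R)^{d/(d+1)}\big)$ for fixed $\varepsilon$ as $R\to\infty$, independently of the discretization and of the rank of $B$.*

*Proof.* Put $X=Z(Z^THZ)^{-1/2}$ and $F=-X^TSX$. By (3.1) and interlacing, $\|SX\|\le W\nu^{-1/2}$ and the $j$th singular value of $X$ is at most $\ell\nu^{-1/2}j^{-1/d}$. So the $j$th singular value of the skew-symmetric matrix $F$ is at most $Rj^{-1/d}$.

Thus fewer than $m$ eigenvalues $\pm iy_j$ of $F$ exceed $\rho=Rm^{-1/d}\ge1$ in modulus. With the Chebyshev polynomial $C_{2m}$, set

$$p(z)=\frac{C_{2m}(iz/\rho)}{C_{2m}(i/\rho)}\prod_{y_j>\rho}\frac{z^2+y_j^2}{1+y_j^2}.\tag{3.2}$$

Each factor of the product lies in $[0,1]$ for $z\in[-i\rho,i\rho]$. Therefore

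$$\|p(F)\|\le\frac1{\cosh(2m\operatorname{arsinh}(1/\rho))}\le2e^{-m/\rho}.$$

Finally, $zp(z)\in\Pi_{3m}$, and $Gp(G)=-SXp(F)X^T$ has norm at most $R\|p(F)\|$. Apply Lemma 2.1. □

## 4. Convergence Analysis for the Periodic Case

We return to the model problem. Put $\sigma=d/(d+1)$ and

$$b=\frac14,\quad D=\frac{|\Omega|}{8\pi}\quad(d=2),\qquad\qquad b=\frac2{3\pi},\quad D=\frac{|\Omega|}{128\pi}\quad(d=3).$$

We let $\nu\to0$ and $k\to\infty$ in such a way that

$$\sigma D^{-1/d}\,\nu k^{1+1/d}\to\tau\in(0,\infty).\tag{4.1}$$

Two lemmas are needed for both bounds. Let $\mathcal I$ be the set of $n\in\mathbb Z^d$ with $n_1\ge1$ and $n_2,\dots,n_d\ge0$. Let $\mathcal I_+$ be its subset on which all entries are positive. Put $c(n)=h(n)/n_1$. Then $c(n)\ge1$ and $\|n\|_\infty=O(c(n))$.

**Lemma 4.1.** *In both $\mathcal I$ and $\mathcal I_+$, the number of $n$ with $c(n)\le X$ is $bDX^d+O(X^{d-1})$ for $X\ge1$. In particular, the $j$th smallest value of $c$ on $\mathcal I_+$ is $(j/(bD))^{1/d}+O(1)$.*

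*Proof.* The inequality $c(n)\le X$ reads $(n_1-X/2)^2+\sum_{j\ge2}a_jn_j^2\le X^2/4$. The part of this ellipsoid with $n_2,\dots,n_d\ge0$ is a dilate of a fixed convex body. Its volume is $\pi X^2/(8\sqrt{a_2})$ or $\pi X^3/(24\sqrt{a_2a_3})$, which equals $bDX^d$. Only $O(X^{d-1})$ unit cells meet its boundary. □

Let $\omega_r$ be the arcsine probability measure on $[-r,r]$. As in the theory of constrained equilibria [4, 14], we superpose these measures and define

$$\mu=d\int_1^\infty\omega_r\,r^{-d-1}\,\mathrm dr,\qquad U(\zeta)=\int\log|\zeta-x|\,\mathrm d\mu(x).$$

**Lemma 4.2.** *The even probability measure $\mu$ has the following properties.*

1. *Its density is positive and satisfies $\mu'(x)\le db\min(1,|x|^{-d-1})$, with equality for $|x|\ge1$.*
2. *$0\le U(\zeta)-U(0)\le\sigma|\zeta|$ on $\mathbb C$, and $U=U(0)$ on $[-1,1]$.*
3. *There is a function $\psi$, analytic in the unit disk and real on $(-1,1)$, such that $\psi'(0)=\sigma$ and $U(\zeta)-U(0)=\operatorname{Im}\psi(\zeta)$ for $|\zeta|<1$, $\operatorname{Im}\zeta\ge0$.*

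*Proof.* The density is

$$\mu'(x)=\frac d\pi\int_{\max(1,|x|)}^\infty\frac{r^{-d-1}\,\mathrm dr}{\sqrt{r^2-x^2}},$$

which increases on $[0,1]$. For $|x|\ge1$, substitute $r=|x|/\cos t$ and use $\int_0^{\pi/2}\cos^dt\,\mathrm dt=\pi b$. This proves (1).

The potential of $\omega_r$ is $\log(r/2)+g(\zeta/r)$, where $g(\zeta)=|\operatorname{Im}\arcsin\zeta|$. This function vanishes on $[-1,1]$, and $g(\zeta)\le\sinh g(\zeta)\le|\zeta|$. Integration in $r$ gives (2), and gives (3) with $\psi(\zeta)=d\int_1^\infty\arcsin(\zeta/r)\,r^{-d-1}\,\mathrm dr$. □

For an even integer $N$ we write $T=(N/D)^{1/d}$, and we define $x_1>\dots>x_{N/2}>0$ by $\mu([x_l,\infty))=(l-\frac12)/N$.

### 4.1. The upper bound

**Theorem 4.1.** *For the model problem under (4.1), $\limsup_{\nu\to0}\limsup_{\alpha\to0}r_k(\alpha)\le e^{-\tau}$.*

*Proof.* Fix $\eta\in(0,\sigma)$ and take an even $N\sim k/(1+3\eta)$. For a number $\delta\in(0,1/8)$ to be chosen, put

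$$P_N(\zeta)=\prod_{n\in\mathcal I,\ c(n)\le T}\Big(1-\frac{c(n)^2\zeta^2}{T^2}\Big)\prod_{x_l<1}\frac{x_l^2-(\zeta+i\delta)^2}{x_l^2+\delta^2}.$$

Its degree is $2bN+(1-2b)N+o(N)=N+o(N)$.

Let $U_1$ and $U_2$ be the potentials of the restrictions of $\mu$ to $|x|<1$ and $|x|\ge1$. Both are continuous. On the set $|\zeta|<1$, $\operatorname{Im}\zeta>-\delta$, the functions $v_N=N^{-1}\log|P_N|$ are harmonic. By Lemmas 4.1 and 4.2(1) they converge there locally uniformly, and hence with all derivatives, to

$$v^\delta(\zeta)=U_2(\zeta)-U_2(0)+U_1(\zeta+i\delta)-U_1(i\delta).$$

On the real axis, $v_N$ and $v^\delta$ are even and vanish at $0$.

As $\delta\to0$, we have $v^\delta\to U-U(0)=0$ uniformly on $[-1,1]$. Substituting $U_1=U(0)+\operatorname{Im}\psi-U_2$ shows that $v^\delta$ also extends harmonically to $|\zeta|<3/4$, and that these extensions tend uniformly to $\operatorname{Im}\psi$. So the second derivative of $v^\delta$ along $[-\frac12,\frac12]$ tends uniformly to zero. We can therefore fix $\delta$ such that

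$$v^\delta(x)\le\tfrac12\eta x^2\quad(-1\le x\le1),\qquad\frac{\mathrm d}{\mathrm dt}v^\delta(it)\Big|_{t=0}>\sigma-\eta .\tag{4.2}$$

Let $P(\zeta)=P_N(\zeta)(1-\zeta^2)^{\lceil\eta N\rceil}$, which has degree at most $k$ for large $N$. On $[-1,1]$ the functions $v_N$ have a common upper bound. Hence there is $x_*<1$, independent of $N$, with $|P(x)|\le1$ for $x_*\le|x|\le1$. On $[-x_*,x_*]$, convergence of the second derivatives and (4.2) give $v_N(x)\le\eta x^2\le-\eta\log(1-x^2)$ for large $N$. Thus $|P|\le1$ on $[-1,1]$. Moreover, $P$ vanishes at every point $\pm T/c(n)$ outside this interval.

In the model problem $G$ is normal, and its eigenvalues are among $0$ and $\pm i/(\nu c(n))$, $n\in\mathcal I$. Take $p(z)=P(i\nu Tz)/P(i\nu T)$, which belongs to $\Pi_k$. Since $\nu T\to0$, (4.2) gives, for small $\nu$,

$$\|p(G)\|\le|P(i\nu T)|^{-1}\le\exp\big(-(\sigma-\eta)N\nu T\big).$$

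Here $\sigma N\nu T\to\tau(1+3\eta)^{-1-1/d}$. Apply Lemma 2.1 and let $\eta\to0$. □

### 4.2. The lower bound

The first lemma is a local form of Bernstein's sampling argument for functions of exponential type. It will remove the factor $e^{o(k)}$ left by potential theory.

**Lemma 4.3.** *Let $\rho>0$, $\lambda\ge0$, $E\ge1$ and $\Lambda=\lambda+16E/\rho$. Let $P$ be a polynomial with $|P(\zeta)|\le e^{\lambda|\operatorname{Im}\zeta|+E}$ for $|\zeta|\le\rho$. Suppose that every point of $[-\rho/2,\rho/2]$ is within distance $\delta$ of a point of $\mathbb C$ where $|P|\le1$. Then*

$$(1-4\Lambda\delta)\,|P(\zeta)|\le e^{\Lambda|\zeta|}\qquad(|\zeta|\le\rho).$$

*Proof.* We may assume $4\Lambda\delta<1$. For $\zeta=x+it$ in the disk, put

$$\Phi(\zeta)=\lambda|t|+4E\Big(\frac{2|t|}\rho+\frac{x^2-t^2}{\rho^2}\Big)\ \ge\ \lambda|t|+\frac{4E|\zeta|^2}{\rho^2}.$$

This function is $\Lambda$-Lipschitz, vanishes at $0$ and is harmonic in each open half-disk. Let $M$ be the maximum of $|P|e^{-\Phi}$ on the disk. It suffices to show $(1-4\Lambda\delta)M\le1$, so assume $M>1$.

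We have $|P|e^{-\Phi}\le1$ for $|\zeta|\ge\rho/2$. By the maximum principle, $M$ is attained at a real point $x_0$ with $|x_0|<\rho/2$. Then $|P(\zeta)|\le e|P(x_0)|$ for $|\zeta-x_0|\le1/\Lambda$, where $1/\Lambda\le\rho/16$. On this small disk Schwarz's lemma gives

$$|P(\zeta)-P(x_0)|\le(e+1)\Lambda|\zeta-x_0|\,|P(x_0)|.$$

Choosing $\zeta$ within $\delta$ of $x_0$ with $|P(\zeta)|\le1$, we obtain $(1-4\Lambda\delta)|P(x_0)|\le1$. Finally, $M\le|P(x_0)|$. □

The next lemma treats the rescaled spectrum when $\alpha/\nu$ is bounded.

**Lemma 4.4.** *Assume (2.1) and fix $\beta_0\ge1$. Let $N$ be even, $Q=\lceil T^{d+3/2}\rceil$, $0\le\beta\le\beta_0$ and $T^{-d-1}\le\theta\le1$. Suppose that $\deg P<N$ and that $|P|\le1$ at the nodes*

$$\zeta(n)=\frac{Tn_1+i\theta\beta}{\beta+h(n)},\qquad1\le|n_1|,n_2,\dots,n_d\le Q.$$

*Then, as $N\to\infty$, uniformly in $P$, $\beta$, $\theta$ and $|\zeta|\le2$,*

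$$|P(\zeta)|\le(1+o(1))\exp\big((\sigma+o(1))N|\zeta|\big).$$

*Proof.* Constants may depend on the box and on $\beta_0$.

*Step 1: distinct indices give nodes at distance at least $T^{-C}$.* If $n_1$ and $n_1'$ have opposite signs, this follows from the real parts. By symmetry it remains to treat distinct $n,n'\in\mathcal I_+$. Write $h=h(n)$ and $h'=h(n')$. Both $h'-h$ and

$$n_1h'-n_1'h=n_1n_1'(n_1'-n_1)+\sum_{j\ge2}a_j(n_1n_j'^2-n_1'n_j^2)$$

are nontrivial integer combinations of the $a_j$. By (2.1), both have modulus at least $T^{-C_1}$. Moreover,

$$(\beta+h)(\beta+h')\big(\zeta(n)-\zeta(n')\big)=T\big(n_1h'-n_1'h+\beta(n_1-n_1')\big)+i\theta\beta(h'-h).$$

If $\beta\le T^{-C_1}/(2Q)$, the real part has modulus at least $T^{1-C_1}/2$. Otherwise the imaginary part has modulus at least $\theta T^{-2C_1}/(2Q)$. Since $h,h'=O(Q^2)$, the claim follows.

*Step 2: choice of $N$ nodes distributed like $\mu$.* For $l\le N/2$, put $j_l=\lceil Nbx_l^{-d}\rceil$. These integers are distinct, because Lemma 4.2(1) gives

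$$Nb(x_{l+1}^{-d}-x_l^{-d})\ge N\mu([x_{l+1},x_l])=1.$$

Let $n^{(l)}\in\mathcal I_+$ have the $j_l$th smallest value of $c$. By Lemma 4.1, $c(n^{(l)})=T/x_l+O(1)$. As $x_l\ge1/(2dbN)$, we have $\|n^{(l)}\|_\infty=O(T^{d+1})$, which is at most $Q$ for large $N$.

Put $\zeta_l=\zeta(n^{(l)})$ and $y_l=\operatorname{Re}\zeta_l$. Since $\operatorname{Re}\zeta(n)=T/(c(n)+\beta/n_1)$, we get $1/y_l=1/x_l+O(1/T)$. Add the reflected nodes $-\bar\zeta_l$, and number all the chosen nodes and their real parts from $1$ to $N$. Then

$$|y_l|\le T,\qquad0\le\operatorname{Im}\zeta_l\le\beta_0|y_l|/T.\tag{4.3}$$

The function $t\mapsto\mu([1/t,\infty))$ is Lipschitz on $(0,\infty)$ by Lemma 4.2(1). Hence, uniformly over all real intervals $I$,

$$\#\{l:y_l\in I\}=N\mu(I)+O(N/T).\tag{4.4}$$

*Step 3: interpolation.* Put $\kappa=2\beta_0/T$ and $E_0=NT^{-1}\log T$. Let $L(t)$ be either $\log(t+\kappa)$ or $\log\max(t,\kappa)$. We claim that

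$$\sum_lL(|\zeta-y_l|)=NU(\zeta)+O(E_0)\qquad(|\zeta|\le T).\tag{4.5}$$

The function $x\mapsto L(|\zeta-x|)$ has supremum norm and total variation $O(\log T)$ on $[-T,T]$. By (4.4) and integration by parts, the sum differs from $N$ times its $\mu$-integral over $[-T,T]$ by $O(E_0)$. The integral over $|x|>T$ is $O(T^{-d}\log T)$. Finally, $0\le L(t)-\log t\le\log(1+\kappa/t)$. Since $\mu$ has bounded density, replacing $L$ by $\log$ changes the integral by $O(T^{-1}\log T)$. This proves (4.5).

For $|\zeta|\le2$, (4.3) gives $|\zeta-\zeta_l|\le(1+\beta_0/T)(|\zeta-y_l|+\kappa)$. Using the first choice of $L$, we get for each $j$

$$\prod_{l\ne j}|\zeta-\zeta_l|\le\exp\big(NU(\zeta)+O(E_0)\big).$$

Next, $|\zeta_j-\zeta_l|\ge|y_j-y_l|$. By (4.4), only $O(N/T)$ indices satisfy $|y_j-y_l|<\kappa$, and for these we use Step 1. The second choice of $L$ and the inequality $U(y_j)\ge U(0)$ now give

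$$\prod_{l\ne j}|\zeta_j-\zeta_l|\ge\exp\big(NU(0)-O(E_0)\big).$$

Lagrange's formula therefore yields

$$|P(\zeta)|\le\exp\big(N(U(\zeta)-U(0))+CE_0\big)\qquad(|\zeta|\le2).\tag{4.6}$$

*Step 4: removal of the error term.* Put $\rho=T^{-3/4}$, so that $E_0/\rho=o(N)$. For $\rho\le|\zeta|\le2$, the lemma follows from (4.6) and Lemma 4.2(2). For $|\zeta|\le\rho$, Lemma 4.2(3) and $U(\bar\zeta)=U(\zeta)$ give $U(\zeta)-U(0)\le(\sigma+o(1))|\operatorname{Im}\zeta|$. By Lemma 4.3, it remains to find a node within $o(1/N)$ of every point of $[-\rho,\rho]$.

Let $T/Q\le x\le\rho$ and $X=T/x\in[T^{7/4},Q]$. Take $n_1=\lfloor X\rfloor$, and $n_3=1$ if $d=3$. Let $n_2$ be the least positive integer with $a_2n_2^2\ge n_1(X-n_1)$. Then $n_2=O(X^{1/2})$ and $(\beta+h(n))/n_1=X+O(X^{-1/2})$. Consequently

$$|\zeta(n)-x|=O(TX^{-5/2}+X^{-2})=O(T^{-27/8}).$$

Points of $[0,T/Q]$ lie within $T^{-d-1/2}$ of $T/Q$, and negative points are handled by reflection. All these distances are $o(1/N)$, because $N=DT^d$ and $d\le3$. □

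For large shifts we also use the modes that are constant along streamlines. Their eigenvalues crowd towards $z=1$.

**Lemma 4.5.** *Let $K=(\alpha/(\nu a_d))^{1/2}\ge1$ and $J=\lfloor\min(K,q)\rfloor$. Suppose that $\deg p\le k$ and $|p(z(je_d))|\le1$ for $1\le j\le q$.*

1. *If $E\ge1$ and $|p(z)|\le e^E$ for $|z|\le2$, then $(1-64E/J)\,|p(1)|\le1$.*
2. *In any case, $(1-1536(k+1)/J)\,|p(1)|\le1$.*

*Proof.* Put $P(\zeta)=p(1-\zeta^2)$, $\phi(t)=t/\sqrt{K^2+t^2}$ and $\rho=J/K\le1$. By (2.2), $|P(\phi(j))|\le1$ for $1\le|j|\le J$. On $[-K,K]$ we have $1/(3K)\le\phi'\le1/K$, and $\rho/2<\phi(J)\le\rho$. So whenever $|P|\le e^E$ on $|\zeta|\le\rho$, Lemma 4.3 with $\lambda=0$ and $\delta=1/K$ gives $(1-64E/J)|P(0)|\le1$. This proves (1).

For (2) we may assume $J\ge k+1$. Put $s=\lfloor J/(k+1)\rfloor$. The $2k+2$ points $\phi(\pm sj)$, $1\le j\le k+1$, lie in $[-\rho,\rho]$ and have gaps at least $\Delta=\rho/(6(k+1))$. With $M=2k+1$, Lagrange's formula gives, for $|\zeta|\le\rho$,

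$$|P(\zeta)|\le\sum_{j=0}^M\frac{(2\rho/\Delta)^M}{j!\,(M-j)!}=\frac{(4\rho/\Delta)^M}{M!}\le e^{24(k+1)}.$$

Take $E=24(k+1)$ in the preceding argument. □

A dilation of the lattice connects the last two lemmas. The spectrum for a large shift contains a copy of the spectrum for a bounded ratio $\alpha/\nu$ at a larger viscosity.

**Theorem 4.2.** *For the model problem under (4.1), $\liminf_{\nu\to0}\inf_{\alpha>0}r_k(\alpha)\ge e^{-\tau}$. If $\alpha=\alpha(\nu)$ satisfies $\alpha/\nu\to\infty$, then $r_k(\alpha)\to1$.*

*Proof.* Let $N\in\{k+1,k+2\}$ be even. Then $\sigma N\nu T\to\tau$ and $\nu\asymp T^{-d-1}$. Let $p$ have degree at most $k$ and modulus at most one at all the points $z(n)$. By Lemma 2.2, a uniform upper bound for $|p(1)|$ gives the reciprocal lower bound for $r_k(\alpha)$.

Fix $\beta_0\ge\max(1,a_d)$, and put

$$m=\Big\lceil\sqrt{\alpha/(\nu\beta_0)}\Big\rceil,\qquad\beta=\frac\alpha{\nu m^2}\le\beta_0,\qquad\theta=m\nu T.$$

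By (2.2), $i\theta z(mn)=\zeta(n)$.

Suppose that $\theta\le1$. For small $\nu$ we have $\theta\ge T^{-d-1}$. Also $mQ\le Q/(\nu T)=o(\nu^{-2})$, so the modes $mn$ lie within the cutoff. Lemma 4.4 applied to $P(\zeta)=p(\zeta/(i\theta))$ gives, uniformly in such $\alpha$,

$$|p(z)|\le(1+o(1))\,e^{(\tau+o(1))m|z|}\qquad(|z|\le2).\tag{4.7}$$

If $\alpha\le\beta_0\nu$, then $m=1$ and $\theta\to0$, so $|p(1)|\le e^\tau+o(1)$.

If $\alpha>\beta_0\nu$, then $K\ge1$, $m\le2K\sqrt{a_d/\beta_0}$ and $J\ge\frac12\min(K,q)$. There are two cases for small $\nu$.

- If $\theta\le1$, then (4.7) allows $E=(2\tau+1)m$ in Lemma 4.5(1). Here $m\le1/(\nu T)=o(q)$.
- If $\theta>1$, then $k+1\le2\tau/(\sigma\nu T)\le2\tau m/\sigma$ and $k+1=o(q)$. We use Lemma 4.5(2).

In both cases

$$r_k(\alpha)\ge1-C\beta_0^{-1/2}-o(1),$$

uniformly in $\alpha>\beta_0\nu$, where $C$ does not depend on $\beta_0$. Since $\beta_0$ can be arbitrarily large, both assertions follow. □

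Combining the two bounds gives the main result.

**Theorem 4.3.** *Consider the model problem with (2.1) and $q\ge\nu^{-2}$. Under (4.1),*

$$\inf_{\alpha>0}r_k(\alpha)\to e^{-\tau}.$$

*For each fixed $\varepsilon\in(0,1)$, the optimal iteration count satisfies (1.3) as $\nu\to0$.*

*Proof.* The limit follows from Theorems 4.1 and 4.2. The residual $r_k$ is nonincreasing in $k$. Taking $\tau$ on either side of $\log(1/\varepsilon)$ therefore shows that $k_\varepsilon^{d+1}\sim D\big(\log(1/\varepsilon)/(\sigma\nu)\big)^d$. This is (1.3). □

The lower bound uses only the action of the preconditioner on divergence-free velocities. It therefore also holds if the $(2,2)$ block of $\mathscr M_\alpha$ is replaced by any positive definite matrix. It holds as well for the modified shift-splitting preconditioner of [18], which acts on these velocities as $\frac\alpha2I+H$.

## 5. Examples

In these examples $\varepsilon\in(0,1)$ is fixed.

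**Example 5.1 (the stationary iteration).** In the model problem, the FSS iteration matrix has the eigenvalue $z(e_1)=(\alpha-i)/(\alpha+\nu)$. The Cauchy–Schwarz inequality gives $|z(e_1)|^2\ge1/(1+\nu^2)$. So the stationary iteration needs at least $2\nu^{-2}\log(1/\varepsilon)$ steps in the worst case, whatever the shift.

Convergence also requires $\alpha>(1-\nu^2)/(2\nu)$. For $\nu<1$ all small shifts therefore lead to divergence, and the remark after Theorem 3.1 of [7], that they always satisfy the convergence condition, fails here.

For small $\nu$ and any shift at which the stationary iteration converges, we have $J\ge c/\nu$. Lemmas 2.2 and 4.5(2) then give $r_k(\alpha)\ge1-C\nu(k+1)$. Reusing such a shift in GMRES, as is done in most experiments of [7], thus costs at least order $\nu^{-1}$ steps on this problem. This exceeds the optimum (1.3) by a power of $\nu^{-1}$.

**Example 5.2 (no-slip walls).** Let $d=3$, and keep (2.1), the cutoff $q\ge\nu^{-2}$ and the periodicity in $x_1,x_2$. Impose $\mathbf u=0$ at $x_3=0$ and $x_3=\pi/\sqrt{a_3}$. Use any finite-dimensional pressure space and the velocity modes

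$$\mathbf v\,e^{i(n_1x_1+\sqrt{a_2}n_2x_2)}\sin(\sqrt{a_3}n_3x_3),\qquad\mathbf v\in\mathbb C^3,\quad|n_1|,|n_2|\le q,\quad1\le n_3\le q.$$

Those with $v_3=0$ and $n_1v_1+\sqrt{a_2}n_2v_2=0$ are divergence-free. They give orthogonal eigenvectors of $\mathscr G_\alpha$ with the eigenvalues (2.2), and their span is closed under conjugation. So Lemma 2.2 holds for these modes.

The proof of Theorem 4.2 uses only modes with $n_3\ge1$, and hence applies unchanged. Since (3.1) also holds, we obtain

$$c\,\nu^{-3/4}\le k_\varepsilon\le C\big(\nu^{-1}\log(1/\nu)\big)^{3/4}$$

for small $\nu$. Thus the exponent in Theorem 3.1 is sharp in the presence of no-slip walls.

**Example 5.3 (the cube).** Condition (2.1) cannot simply be dropped. Take the periodic problem with $d=3$ and $a_2=a_3=1$. The nonzero eigenvalues of $G$ are $\pm in_1/(\nu(n_1^2+s))$, where $s$ is a sum of two squares.

By Landau's theorem [11], only $O(Y/\sqrt{\log Y})$ integers up to $Y$ are such sums. So only $O(X^3/\sqrt{\log X})$ distinct eigenvalues exceed $\rho=1/(\nu X)$ in modulus. Use (3.2) with each distinct pair taken once, with $m=\lceil\rho\log(2/\varepsilon)\rceil$ and $X=\nu^{-1/4}(\log(1/\nu))^{1/8}$. As $G$ is normal, $\|p(G)\|\le\varepsilon$. Hence

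$$k_\varepsilon=O\big(\nu^{-3/4}(\log(1/\nu))^{-1/8}\big),$$

which is of smaller order than (1.3).

## 6. Conclusion

For the finely resolved Oseen model on almost every periodic box, the best fixed shift makes the worst-case GMRES count of the FSS preconditioner grow like $\nu^{-2/3}$ in two dimensions and $\nu^{-3/4}$ in three, with the constants in (1.3). These exponents are smaller than those given by the Chebyshev and superlinear estimates. They are attained as the shift tends to zero, and no other choice improves the leading term. Flexible GMRES with a shift that changes at every step, and the exact constant for enclosed flows such as the driven cavity, are not covered by these results.

## References

[1] O. Axelsson and J. Karátson, *Mesh independent superlinear PCG rates via compact-equivalent operators*, SIAM J. Numer. Anal., 45 (2007), pp. 1495–1516.

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

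[3] Z.-Z. Bai, J.-F. Yin and Y.-F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., 24 (2006), pp. 539–552.

[4] B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[5] M. Benzi, G. H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[6] Y. Cao, S. Li and L.-Q. Yao, *A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems*, Appl. Math. Lett., 49 (2015), pp. 20–27.

[7] Q.-Y. Dou, J.-F. Yin and Z.-Y. Liao, *A fast shift-splitting iteration method for nonsymmetric saddle point problems*, East Asian J. Appl. Math., 7 (2017), pp. 172–191.

[8] F. Francesconi, J. Karátson, B. Lados and J. Rowlett, *Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues*, arXiv:2610.14946.

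[9] G. H. Golub and A. J. Wathen, *An iteration for indefinite systems and its application to the Navier–Stokes equations*, SIAM J. Sci. Comput., 19 (1998), pp. 530–539.

[10] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[11] E. Landau, *Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate*, Arch. Math. Phys., 13 (1908), pp. 305–312.

[12] P. Li and S.-T. Yau, *On the Schrödinger equation and the eigenvalue problem*, Comm. Math. Phys., 88 (1983), pp. 309–318.

[13] I. Moret, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

[14] E. A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math., 187 (1996), pp. 1213–1228.

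[15] N. Spillane and D. B. Szyld, *New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space*, arXiv:2312.13625.

[16] M. Velikanov and D. Yarotsky, *Tight convergence rate bounds for optimization under power law spectral conditions*, arXiv:2202.00992.

[17] O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 15 (1978), pp. 801–812.

[18] S.-W. Zhou, A.-L. Yang, Y. Dou and Y.-J. Wu, *The modified shift-splitting preconditioners for nonsymmetric saddle point problems*, Appl. Math. Lett., 59 (2016), pp. 109–114.
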